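# Convergence of Prediction Errors for Scalar and Vector Valued Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks how far the errors of best $L^1$ prediction of real random variables govern those of vector valued ones. Let $(\Omega,\Sigma,\mu)$ be a probability space and $X$ a real Banach space. The error in predicting $f\in L^1_X$ from a sub-$\sigma$-field $\Sigma_0$ is

$$d_{\Sigma_0}(f)=\inf\{\|f-g\|_1: g\in L^1_X(\Sigma_0)\}.$$

For separable reflexive $X$, Papageorgiou and Kandilakis [13, Theorem 4.1] proved that $d_{\Sigma_n}(f)\to d_{\Sigma_\infty}(f)$ whenever the conditional expectations $E^{\Sigma_n}$ converge strongly to $E^{\Sigma_\infty}$ on $L^1_X$. The $\Sigma_n$ need not be monotone. Their hypothesis is really a scalar one, since it suffices to check it on indicator functions. We ask whether the same is true of their conclusion. Suppose that

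$$\lim_{n\to\infty}d_{\Sigma_n}(\chi_A)\ \text{ exists for every }A\in\Sigma. \tag{S}$$

What can be said about $d_{\Sigma_n}(f)$ for $f\in L^1_X$?

The closest scalar result is that of Kudo [10]: strong convergence is equivalent to $\|E^{\Sigma_n}h\|_1\to\|E^{\Sigma_\infty}h\|_1$ for all bounded real $h$. Since $2d_{\Sigma_0}(\chi_A)=1-\|E^{\Sigma_0}(2\chi_A-1)\|_1$, condition (S) tests only functions with values $\pm1$. This is a real loss. In Section 2 we reduce the question to one about weighted medians, and give an example in which the errors converge to $d_{\Sigma_\infty}$ for all real functions but not for functions with values in the Euclidean plane.

Section 3 contains the main result. Under (S), for **every** Banach space $X$ and every $f\in L^1_X$,

$$\limsup_{n\to\infty} d_{\Sigma_n}(f)\le 27\,\liminf_{n\to\infty} d_{\Sigma_n}(f).$$

No constant smaller than $2$ works for all $X$. We do not determine the best constant.

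In Section 4 we settle the two neighboring questions. Condition (S) always implies convergence of the $X$-valued errors if and only if $X$ is isometric to a space $L^1(\nu)$. If the scalar errors are allowed to oscillate by a fixed factor $K>1$, however close to $1$, then a uniform bound on the oscillation of the $X$-valued errors holds if and only if $X$ is isomorphic to a subspace of some $L^1(\nu)$.

The usual way to pass from indicators to vectors is to embed the range of $f$ into $L^1$. By Bourgain's theorem [3] this gives a factor $O(\log N)$ for functions with $N$ values, and the order of that distortion cannot be improved (Linial *et al.* [11]). We avoid the loss by using *signed* combinations of scalar errors. They come from arranging the values of $f$ around a circle in random order and pairing antipodal points. Random orderings and their pivots are borrowed from Shapley and Shubik [14], and second differences over arcs are familiar from circular metrics [7].

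Section 4 has other precedents. Medians obey majority rule in median graphs (Bandelt and Barthélemy [1]), and we use Verheul's description [15] of median Banach spaces. The cones of Lemma 4.1 appear in work on networks by Chen and Tan [6] and Das *et al.* [8]; the latter use a finer subdivision to preserve flows. Theorem 4.2 is an application of the duality method of [11].

We finish with some notation. Write $[N]=\{1,\dots,N\}$, and let $e_i$ be the unit vectors of $\mathbb R^N$. For $S\subseteq[N]$ and $p\in\mathbb R^N_+$, put $p(S)=\sum_{i\in S}p_i$ and $\varepsilon_S=2\chi_S-1$. For $x=(x_1,\dots,x_N)\in X^N$ define

$$V_x(p)=\inf_{y\in X}\sum_i p_i\|x_i-y\|,\qquad v_S(p)=\min\{p(S),p(S^c)\}=\tfrac12\big(p([N])-|\langle\varepsilon_S,p\rangle|\big).$$

Thus $v_S=V_x$ for the real vector $x=\chi_S$. The function $V_x$ is concave, nondecreasing and positively homogeneous. It is Lipschitz, because the infimum can be restricted to $\|y\|\le2\max\|x_i\|$. Also $V_x(e_i)=0$ and $V_x(e_i+e_j)=\|x_i-x_j\|$. For a finite family $Q=(q^1,\dots,q^r)$ in $\mathbb R^N_+$ we write $V_x(Q)=\sum_lV_x(q^l)$, and likewise $v_S(Q)$. We will often use that every $d_{\Sigma_0}$ is a $1$-Lipschitz seminorm.

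## 2. Prediction Errors and Weighted Medians

For the first result $X$ is any Banach space and $f=\sum_{i=1}^Nx_i\chi_{A_i}$, where $\{A_i\}$ is a measurable partition of $\Omega$. Put $A_S=\bigcup_{i\in S}A_i$.

**Lemma 2.1.** *If $p_i=E^{\Sigma_0}\chi_{A_i}$, then $d_{\Sigma_0}(f)=\int V_x(p(\omega))\,d\mu$. In particular, $d_{\Sigma_0}(\chi_{A_S})=\int v_S(p(\omega))\,d\mu$.*

*Proof.* For $g\in L^1_X(\Sigma_0)$ we have $\|f-g\|_1=\int\sum_ip_i\|x_i-g\|\,d\mu\ge\int V_x(p)\,d\mu$. Conversely, let $\delta>0$. The relatively open sets
$$\Big\{q:\sum_iq_i\|x_i-y\|<V_x(q)+\delta\Big\},\qquad y\in X,$$
cover the simplex of probability vectors. Take a finite subcover, and let $g(\omega)$ be the point $y$ belonging to its first member that contains $p(\omega)$. Then $g\in L^1_X(\Sigma_0)$ and $\|f-g\|_1\le\int V_x(p)\,d\mu+\delta$. Q.E.D.

The next lemma is the classical majority rule for medians.

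**Lemma 2.2.** *If $X=L^1(\nu)$, then $V_x=\sum_Sc_Sv_S$ with coefficients $c_S\ge0$.*

*Proof.* For real $a_1,\dots,a_N,y$,
$$\sum_ip_i|a_i-y|=\int_{\mathbb R}p(\{i: t\text{ lies between }a_i\text{ and }y\})\,dt\ge\int_{\mathbb R}v_{\{i:a_i>t\}}(p)\,dt,$$
with equality if $y$ is a weighted median. Apply this pointwise to the functions $x_i$. For $p\neq0$, their smallest pointwise weighted median is measurable and dominated by $\max|x_i|$. Integration gives the assertion, with
$$c_S=\int\Big(\min_{i\in S}x_i-\max_{i\notin S}x_i\Big)^+d\nu,\qquad\emptyset\ne S\ne[N].$$
Q.E.D.

Taking $X=\mathbb R$ and approximating by simple functions, we see that (S) is equivalent to convergence of $d_{\Sigma_n}(h)$ for all real $h\in L^1$.

All our examples come from one construction. Assume that $Q=(q^1,\dots,q^r)$ has as its sum a probability vector $\pi$ with positive entries. Give $\Omega=[0,1)\times[N]$ the measure $dt\otimes\pi$, and let $\Sigma_\infty$ be generated by the first coordinate.

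**Proposition 2.1.** *There are finite $\sigma$-fields $\Sigma_n(Q)$ such that, for every $X$ and every $f\in L^1_X$,*
$$d_{\Sigma_n(Q)}(f)\to\int_0^1V_{f(t,\cdot)}(Q)\,dt,\qquad\text{while}\qquad d_{\Sigma_\infty}(f)=\int_0^1V_{f(t,\cdot)}(\pi)\,dt.$$

*Proof.* For each dyadic interval $I$ of length $2^{-n}$, cut $I\times\{i\}$ into pieces $C_{I,i,l}$ of measure $2^{-n}q_i^l$. Let $\Sigma_n(Q)$ be generated by the sets $\bigcup_iC_{I,i,l}$.

Suppose that $f$ is constant on each $I\times\{i\}$ at some dyadic level. Minimizing on each atom shows that $d_{\Sigma_n(Q)}(f)$ equals the first integral from that level on. Minimizing for each $t$ gives the second formula. Such functions are dense in $L^1_X$. Both integrals are $1$-Lipschitz in $f$, since $|V_x(Q)-V_{x'}(Q)|\le\sum_i\pi_i\|x_i-x_i'\|$. The general case follows. Q.E.D.

If $Q$ and $Q'$ both have sum $\pi$, their *alternating sequence* consists of $\Sigma_n(Q)$ for even $n$ and $\Sigma_n(Q')$ for odd $n$. For $f(t,i)=x_i$ its errors alternate between $V_x(Q)$ and $V_x(Q')$. Every section of an indicator is some $\chi_S$, so the sequence satisfies (S) whenever $v_S(Q)=v_S(Q')$ for all $S$.

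**Example.** Let $N=3$ and let $Q$ consist of the three vectors $(e_i+e_j)/6$, $i<j$. Then $v_S(Q)=v_S(\pi)$ for all $S$. Hence $d_{\Sigma_n(Q)}(h)\to d_{\Sigma_\infty}(h)$ for every real $h\in L^1$. But if $f(t,i)$ is the $i$th vertex of a Euclidean equilateral triangle of side $1$, then
$$d_{\Sigma_n(Q)}(f)=1/2\quad\text{for all }n,\qquad d_{\Sigma_\infty}(f)=1/\sqrt3.$$

## 3. Convergence up to a Universal Factor

In this section $X$ is an arbitrary Banach space. Fix $x\in X^N$ and a probability vector $p$.

Given an ordering $\sigma$ of a set $B\subseteq[N]$, divide $[0,p(B))$ into consecutive half-open intervals $I_i^\sigma$ of lengths $p_i$, in the order $\sigma$. Let $F_\sigma$ equal $x_i$ on $I_i^\sigma$. When $B=[N]$, define
$$L_\sigma(p)=\int_0^{1/2}\|F_\sigma(u)-F_\sigma(u+\tfrac12)\|\,du.$$

**Lemma 3.1.** *We have $L_\sigma(p)\le V_x(p)$. Moreover, $L_\sigma(p)$ is a linear combination of the $v_S(p)$ with real coefficients independent of $p$.*

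*Proof.* The triangle inequality gives $L_\sigma(p)\le\int_0^1\|F_\sigma-y\|\,du=\sum_ip_i\|x_i-y\|$ for every $y$.

For the second assertion, write $L_\sigma(p)=\sum m_{ij}\|x_i-x_j\|$. The sum is over the pairs in which $i$ precedes $j$, and $m_{ij}$ is the length of $\{u\in I_i^\sigma:u+\frac12\in I_j^\sigma\}$. Let $S$ be the set of indices strictly between $i$ and $j$ in $\sigma$. Put $s=p(S)$ and $\psi(t)=(t-\frac12)^+$. Measuring $u$ backwards from the right end of $I_i^\sigma$, we get
$$m_{ij}=\int_0^{p_i}\big(\chi_{\{s+p_j+t>1/2\}}-\chi_{\{s+t>1/2\}}\big)\,dt=\psi(s+p_i+p_j)-\psi(s+p_i)-\psi(s+p_j)+\psi(s).$$
Since $\min\{t,1-t\}=t-2\psi(t)$, this says that
$$2m_{ij}=v_{S\cup\{i\}}(p)+v_{S\cup\{j\}}(p)-v_S(p)-v_{S\cup\{i,j\}}(p).$$
Q.E.D.

For a lower bound we average over $\sigma$. Two given indices may never be antipodal, so the $m_{ij}$ cannot be estimated one at a time. We first compare two independent orderings at the *same* point. Assume that $B\ne\emptyset$ and that the weights are positive.

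**Lemma 3.2.** *If $\sigma,\tau$ are independent uniformly distributed orderings of $B$ and $b=p(B)$, then*
$$\min_{k\in B}\sum_{j\in B}p_j\|x_j-x_k\|\le4\,E\int_0^b\|F_\sigma(u)-F_\tau(u)\|\,du.$$

*Proof.* The expected integral is $\sum_{j\ne k}M_{jk}\|x_j-x_k\|$, where $M_{jk}=E|I_j^\sigma\cap I_k^\tau|=M_{kj}$. The minimum is at most the average over $k$ with weights $p_k/b$. So it suffices to prove that
$$M_{jk}\ge\frac{p_jp_k}{4b}\qquad(j\ne k).\tag{1}$$

We may assume $a=p_j\ge c=p_k$. Let $G$ be the event that $j$ precedes $k$ in $\sigma$ and $k$ precedes $j$ in $\tau$. It has probability $1/4$. Let $r,r'$ be the left endpoints of $I_j^\sigma$ and $I_k^\tau$. Given $G$, they are independent. They also have the same law, because interchanging $j$ and $k$ in an ordering does not change the set of indices preceding both.

If $r\le r'$, then
$$|I_j^\sigma\cap I_k^\tau|=\min\{c,(a-|r-r'|)^+\}\ge\frac ca\,(a-|r-r'|)^+.$$
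The function $\varphi(u)=P(u\in I^\sigma_j\mid G)$ vanishes outside $[0,b)$ and has integral $a$. By symmetry in $r,r'$ and the Cauchy–Schwarz inequality,
$$E\big(|I_j^\sigma\cap I_k^\tau|\ \big|\ G\big)\ge\frac c{2a}E\big((a-|r-r'|)^+\ \big|\ G\big)=\frac c{2a}\int_0^b\varphi^2\,du\ge\frac{ac}{2b}.$$
Reversing both orderings preserves the length of the overlap and carries $G$ to a disjoint event of the same probability. This proves (1). Q.E.D.

The next inequality is the core of the paper.

**Proposition 3.1.** *For every $x\in X^N$ there are real numbers $c_S$ such that*
$$\sum_Sc_Sv_S(p)\le V_x(p)\le27\sum_Sc_Sv_S(p)\qquad\text{for all }p\in\mathbb R^N_+.$$

*Proof.* By homogeneity we consider only probability vectors. Let $L$ be the average of $L_\sigma$ over all orderings of $[N]$. In view of Lemma 3.1, it remains to show that $V_x(p)\le27L(p)$. The case $N=1$ is trivial. By continuity we may assume that distinct subsets of $[N]$ have distinct weights. In particular, all $p_i$ are positive and no subset has weight $1/2$.

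For an ordering $\sigma$, let $m$ be the index whose interval contains $1/2$. Let $B$ and $B'$ be the sets of indices before and after $m$, with weights $b,b'<1/2$. Then $b\ne b'$. Reversal preserves $L_\sigma$ and interchanges $b$ and $b'$. Hence $L(p)$ is also the average of $L_\sigma(p)$ over the orderings with $b>b'$.

Divide these orderings into classes by fixing $m$, the set $B$ and the order of $B'$. Within a class, $B$ is ordered in all possible ways. Fix a class, let $E$ denote averaging over it, and put $\ell=EL_\sigma(p)$. It suffices to prove $V_x(p)\le27\ell$.

Write $h=\frac12-b$ and $w(y)=\sum_{i\in B}p_i\|x_i-y\|$. If $\sigma,\tau$ belong to the class, then $F_\sigma=F_\tau$ on $[\frac12,1)$. Passing through the common value at $u+\frac12$ gives
$$\int_0^b\|F_\sigma-F_\tau\|\,du\le L_\sigma(p)+L_\tau(p).$$
So Lemma 3.2 provides $k\in B$ with
$$w(x_k)\le8\ell.\tag{2}$$

For every $y$ we have $\int_0^1\|F_\sigma-y\|\,du\le2\int_0^{1/2}\|F_\sigma-y\|\,du+L_\sigma(p)$. Since $F_\sigma=x_m$ on $[b,\frac12)$, averaging yields
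$$V_x(p)\le2w(y)+2h\|x_m-y\|+\ell.\tag{3}$$

Because $b>b'$, the interval $I_m^\sigma=[b,1-b')$ contains $[\frac12,\frac12+h)$. Therefore
$$E\int_0^h\|F_\sigma-x_m\|\,du\le\ell.\tag{4}$$
Finally, reversing the order of $B$ shows that, for every $y$,
$$E\int_0^{b/2}\|F_\sigma-y\|\,du=\tfrac12w(y).\tag{5}$$

If $h\ge b/2$, then (4) and (5) give $w(x_m)\le2\ell$. Taking $y=x_m$ in (3), we get $V_x(p)\le5\ell$.

If $h<b/2$, then (4), (5) and (2) give
$$h\|x_m-x_k\|\le E\int_0^h\big(\|F_\sigma-x_m\|+\|F_\sigma-x_k\|\big)\,du\le\ell+\tfrac12w(x_k)\le5\ell.$$
Taking $y=x_k$ in (3), we get $V_x(p)\le16\ell+10\ell+\ell=27\ell$. Q.E.D.

We can now prove the main result. The probability space and the Banach space are both arbitrary.

**Theorem 3.1.** *If $\{\Sigma_n\}$ satisfies* (S), *then for every $f\in L^1_X$,*
$$\limsup_{n\to\infty}d_{\Sigma_n}(f)\le27\,\liminf_{n\to\infty}d_{\Sigma_n}(f).$$

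*Proof.* First let $f=\sum_ix_i\chi_{A_i}$ be simple. Take $c_S$ from Proposition 3.1 and put $\ell_n=\sum_Sc_Sd_{\Sigma_n}(\chi_{A_S})$. Lemma 2.1 gives
$$\ell_n\le d_{\Sigma_n}(f)\le27\ell_n.$$
By (S) the sequence $\ell_n$ converges, and the assertion follows. Both sides of the asserted inequality are Lipschitz in $f$, so it extends to all of $L^1_X$. Q.E.D.

**Corollary.** *If $d_{\Sigma_n}(\chi_A)\to d_{\Sigma_\infty}(\chi_A)$ for all $A\in\Sigma$, and $f_n\to f$ in $L^1_X$, then*
$$\limsup_{n\to\infty}d_{\Sigma_n}(f_n)\le d_{\Sigma_\infty}(f)\le27\,\liminf_{n\to\infty}d_{\Sigma_n}(f_n).$$

*Proof.* We may take $f_n=f$. For $A\in\Sigma_\infty$ we have $d_{\Sigma_n}(\chi_A)\to0$. Hence $d_{\Sigma_n}(g)\to0$ for all $g\in L^1_X(\Sigma_\infty)$, and the first inequality follows from $d_{\Sigma_n}(f)\le\|f-g\|_1+d_{\Sigma_n}(g)$. For the second, apply the theorem to $\Sigma_1,\Sigma_\infty,\Sigma_2,\Sigma_\infty,\dots$. Q.E.D.

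Next we show that the constant in Theorem 3.1 cannot be less than $2$. The idea is that scalar errors do not distinguish the empirical law of a sample from the uniform law with one small random atom added.

**Proposition 3.2.** *For every even $k\ge4$ there are a space $X$ of dimension $2k-1$, a sequence $\{\Sigma_n\}$ satisfying* (S), *and a simple function $f$, such that*
$$\liminf_{n\to\infty} d_{\Sigma_n}(f)\le\frac12,\qquad\limsup_{n\to\infty} d_{\Sigma_n}(f)\ge\Big(1-\frac1{\sqrt k}\Big)\Big(1-\frac1{2k}\Big).$$

*Proof.* Let $s_j$ be a sum of $j$ independent signs of mean $u\in[0,1]$, and let $\beta(u)=E|s_k|/k$. For any function $\varphi$,
$$\frac d{du}E\varphi(s_j)=\frac j2\,E[\varphi(s_{j-1}+1)-\varphi(s_{j-1}-1)].$$
Hence $\beta'(u)=E\operatorname{sgn}s_{k-1}$ and $\beta''(u)=(k-1)P(s_{k-2}=0)$. The latter is a positive multiple of $(1-u^2)^{k/2-1}$. Also $\beta'(0)=0$, $\beta(1)=\beta'(1)=1$ and $\beta(0)\le k^{-1/2}$.

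Put $R(u)=\int_0^1\beta'(u+t(1-u))\,dt$, so that $(1-u)R(u)=1-\beta(u)$. Then $R(1)=1$ and $R'(0)=R(0)=\gamma$, where $\gamma=1-\beta(0)$. Moreover,
$$R'(u)=\int_0^1(1-t)\,\beta''(u+t(1-u))\,dt$$
decreases to $0$ on $[0,1]$. So there is a random variable $\theta\in[0,1]$ with $P(\theta>u)=R'(u)/\gamma$, and
$$R(u)=\gamma\,(1+E\min\{\theta,u\}).\tag{6}$$
Round $\theta$ at random to an adjacent multiple of $1/k$, preserving its conditional mean. Now $\theta$ has finitely many values, and (6) still holds when $u$ is a multiple of $1/k$.

Let $N=2k$ and let $\pi$ be uniform on $[N]$. Take $\xi,\xi_1,\dots,\xi_k$ with law $\pi$, independent of each other and of $\theta$, and set
$$\hat p=\frac1k\sum_{l=1}^ke_{\xi_l},\qquad\tilde p=\gamma(\pi+\theta e_\xi).$$
Both have mean $\pi$; for $\tilde p$ use (6) with $u=1$.

We claim that $Ev_S(\hat p)=Ev_S(\tilde p)$ for all $S$. Replacing $S$ by its complement, we may assume $u=2\pi(S)-1\ge0$. This $u$ is a multiple of $1/k$. We have $2Ev_S(\hat p)=1-\beta(u)$, while
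$$2Ev_S(\tilde p)=\gamma E\Big[1+\theta-\frac{1+u}2(u+\theta)-\frac{1-u}2|u-\theta|\Big]=\gamma(1-u)\,(1+E\min\{\theta,u\}).$$
By (6) these are equal. Let $Q$ list the values of $\hat p$, each multiplied by its probability, and form $Q'$ in the same way from $\tilde p$. Their alternating sequence satisfies (S).

Let $X=\{y\in\ell_\infty^N:\sum_iy(i)=0\}$ and $f(t,i)=x_i=e_i-\pi$. For $y\in X$,
$$\frac1N\sum_i\|x_i-y\|\ge\frac1N\sum_i\Big(1-\frac1N-y(i)\Big)=1-\frac1N.$$
Since $\tilde p\ge\gamma\pi$, it follows that $V_x(Q')\ge\gamma(1-1/N)$.

On the other hand, the support $J$ of $\hat p$ has $s\le k$ elements. Let $z$ equal $1/2$ on $J$ and $(1-s/2)/(N-s)$ elsewhere. Then $y=z-\pi\in X$, and $\|x_i-y\|=\|e_i-z\|_\infty=1/2$ for $i\in J$. Hence $V_x(Q)\le1/2$. Q.E.D.

**Remarks.** (1) If $f\in L^1_X(\Sigma')$ for a sub-$\sigma$-field $\Sigma'$, the proof of Theorem 3.1 needs (S) only for $A\in\Sigma'$. So if two $\sigma$-fields predict each event of $\Sigma'$ equally well, their errors for every such $f$ agree within a factor $27$.

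(2) Proposition 3.1 uses only the triangle inequality, so it holds in any pseudometric space $(X,\rho)$. This has a consequence for the quasi-bipartite networks of [6, 8]. A family $Q$ describes a network with terminals $1,\dots,N$ and one further vertex for each $q^l$, joined to $i$ with capacity $q_i^l$. Its minimum terminal cuts are the numbers $v_S(Q)$. By flow duality [12], demands $D_{ij}$ can be routed exactly when $\sum_{i<j} D_{ij}\rho(x_i,x_j)\le V_x(Q)$ for all $(X,\rho)$ and $x$. Hence, if two such networks have identical minimum terminal cuts, any demand routable in one is routable in the other after division by $27$.

## 4. Convergence and the Geometry of $L^1$-Spaces

We now determine when the factor in Theorem 3.1 can be removed. Choose one set $S$ from each complementary pair of nonempty proper subsets of $[N]$. Call the hyperplanes $H_S=\varepsilon_S^\perp$ *walls*. They cut the open orthant $O=(0,\infty)^N$ into open convex cones, which we call *chambers*. Every $v_S$ is linear on every chamber.

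**Lemma 4.1.** *If $V_x$ is linear on every chamber, then $V_x=\sum_Sc_Sv_S$ with $c_S\ge0$.*

*Proof.* The normals of three distinct walls are linearly independent. Indeed, let $\varepsilon''=a\varepsilon+b\varepsilon'$, where all three are sign vectors and $\varepsilon\ne\pm\varepsilon'$. Then $|a+b|=|a-b|=1$, so $ab=0$.

Consider a point of $H_S\cap O$ lying on no other wall. The two adjacent linear pieces of $V_x$ agree on $H_S$. So the gradient jumps by $-c\,\varepsilon_S$ when we cross in the direction $\varepsilon_S$, and $c\ge0$ by concavity. The number $c$ is locally constant.

Next consider a point of $O$ on exactly two walls, $H_S$ and $H_T$. Let $c_\pm$ be the coefficients of $H_S$ on the two sides of $H_T$, and define $c'_\pm$ symmetrically. Going around the four adjacent chambers gives
$$(c_+-c_-)\varepsilon_S=(c'_+-c'_-)\varepsilon_T,$$
so $c_+=c_-$. The points of $H_S$ on three or more walls lie in finitely many subspaces of codimension two in $H_S$. Their removal leaves $H_S\cap O$ connected. Hence $c$ has a single value $c_S$ along that wall.

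The gradient of $v_S$ jumps by $-\varepsilon_S$ across $H_S$ and has no other jumps. So $V_x-\sum_Sc_Sv_S$ has the same gradient on adjacent chambers, and hence on all chambers. By continuity it is linear on $\mathbb R^N_+$. It vanishes at every $e_i$, so it is zero. Q.E.D.

We need two known results about a real Banach space $X$.

- If every finite subset of $X$ embeds isometrically in $\ell^1$, then the norm is of negative type, and so $X$ is linearly isometric to a subspace of an $L^1$-space (Bretagnolle *et al.* [4]).
- If for any three points of $X$ there is exactly one point lying metrically between each two of them, then $X$ is linearly isometric to an $L^1$-space (Verheul [15, Theorem III.4.13]; see also [5]).

**Theorem 4.1.** *For a real Banach space $X$ the following are equivalent.*

(a) *$X$ is linearly isometric to $L^1(\nu)$ for some measure $\nu$.*

(b) *On every probability space,* (S) *implies that $d_{\Sigma_n}(f)$ converges for all $f\in L^1_X$.*

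(c) *On every probability space, if $d_{\Sigma_n}(\chi_A)\to d_{\Sigma_\infty}(\chi_A)$ for all $A\in\Sigma$, then $d_{\Sigma_n}(f)\to d_{\Sigma_\infty}(f)$ for all $f\in L^1_X$.*

*Proof.* Under (a), Lemmas 2.1 and 2.2 give $d_{\Sigma_n}(f)=\sum_Sc_Sd_{\Sigma_n}(\chi_{A_S})$ for simple $f$, and (b) follows by density. To deduce (c) from (b), interlace the sequence with $\Sigma_\infty$.

Assume (c) and fix $x\in X^N$. Let $p,q$ lie in the same chamber, scaled so that $\pi=p+q$ is a probability vector. For $Q=(p,q)$ we have $v_S(Q)=v_S(\pi)$ for all $S$. By Proposition 2.1, the sequence $\Sigma_n(Q)$ satisfies the hypothesis in (c). Applying the conclusion to $f(t,i)=x_i$, we obtain
$$V_x(p)+V_x(q)=V_x(p+q).$$
So $V_x$ is linear on every chamber, and Lemma 4.1 gives $V_x=\sum_Sc_Sv_S$ with $c_S\ge0$.

Evaluating at $e_i+e_j$ gives $\|x_i-x_j\|=\sum_Sc_S|\chi_S(i)-\chi_S(j)|$. Thus every finite subset of $X$ embeds isometrically in $\ell^1$. By [4] we may regard $X$ as a closed subspace of an $L^1$-space.

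Now take $N=3$. Every $v_S$ satisfies $2v_S(1,1,1)=\sum_{i<j}v_S(e_i+e_j)$. Therefore
$$\inf_{y\in X}\sum_{i=1}^3\|x_i-y\|=\frac12\sum_{i<j}\|x_i-x_j\|.\tag{7}$$
Let $m$ be the pointwise middle value of $x_1,x_2,x_3$. Pointwise,
$$\sum_{i=1}^3|x_i-y|\ge\frac12\sum_{i<j}|x_i-x_j|+|m-y|.$$
Integrating and using (7), we get $\operatorname{dist}(m,X)=0$, so $m\in X$. In an $L^1$-space, $m$ is the only point metrically between each two of $x_1,x_2,x_3$. Verheul's theorem now yields (a). Q.E.D.

The last result shows that Theorem 3.1 depends on exact convergence in (S). Fix any $K>1$.

**Theorem 4.2.** *For a real Banach space $X$ the following are equivalent.*

(a) *$X$ is isomorphic to a subspace of some $L^1(\nu)$.*

(b) *There is $C<\infty$ such that, on every probability space, the condition*
$$\limsup_{n\to\infty} d_{\Sigma_n}(\chi_A)\le K\liminf_{n\to\infty} d_{\Sigma_n}(\chi_A)\quad\text{for all }A\in\Sigma\tag{8}$$
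*implies $\limsup d_{\Sigma_n}(f)\le C\liminf d_{\Sigma_n}(f)$ for all $f\in L^1_X$.*

*Proof.* Let $T:X\to L^1(\nu)$ be linear with $\|y\|\le\|Ty\|\le D\|y\|$. For a probability vector $p$,
$$V_x(p)\le\sum_{i,j}p_ip_j\|Tx_i-Tx_j\|\le2V_{Tx}(p)\le2DV_x(p).$$
By Lemma 2.2, $V_{Tx}$ is a nonnegative combination of the $v_S$. The bound in (8) passes to nonnegative combinations. So Lemma 2.1 gives (b) for simple $f$ with $C=2DK$, and density gives it for all $f$.

Conversely, assume (b). Put $\delta=K-1$ and $D=\max\{1,C/\delta\}$. Given $x\in X^N$, write $\rho_{ij}=\|x_i-x_j\|$ for $i<j$. We claim that the compact box $\{r:\rho\le r\le D\rho\}$ meets the closed convex cone generated by the arrays $\kappa_S=(|\chi_S(i)-\chi_S(j)|)_{i<j}$.

If not, separation gives an array $a$ with $\langle a,\kappa_S\rangle\le0$ for all $S$ and $\langle a,r\rangle>0$ on the box. In terms of the positive and negative parts of $a$,
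$$\langle a^+,\kappa_S\rangle\le\langle a^-,\kappa_S\rangle,\qquad\langle a^+,\rho\rangle>D\langle a^-,\rho\rangle.$$
Let $Q$ consist of the vectors $e_i$, $a^-_{ij}(e_i+e_j)$ and $\delta a^+_{ij}(e_i+e_j)$. Obtain $Q'$ by splitting each vector of the last kind into $\delta a^+_{ij}e_i$ and $\delta a^+_{ij}e_j$. Scale both families so that their common sum is a probability vector. Then
$$v_S(Q')\le v_S(Q)\le Kv_S(Q')\quad\text{for all }S,\qquad V_x(Q)>CV_x(Q').$$
By Proposition 2.1, their alternating sequence satisfies (8) and contradicts (b). This proves the claim.

Thus every finite subset of $X$ embeds in $\ell^1$ with distortion at most $D$. Ultraproducts of $L^1$-spaces are $L^1$-spaces, so $X$ has a bi-Lipschitz embedding into an $L^1$-space $Y$. By the differentiation theorem of Heinrich and Mankiewicz [9] (see [2, Chapter 7]), each finite dimensional subspace of $X$ embeds linearly in $Y^{**}$ with no greater distortion. Since $Y^{**}$ is an $L^1$-space, a second ultraproduct gives (a). Q.E.D.

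**Remarks.** (1) The three theorems cover three different classes of spaces, even among the separable reflexive spaces of [13]. A Hilbert space of dimension at least two satisfies the conditions of Theorem 4.2 but not those of Theorem 4.1. For $2<p<\infty$ the space $\ell^p$ satisfies neither, although Theorem 3.1 applies to it.

(2) The best constant in Theorem 3.1 lies between $2$ and $27$, and we leave its value open. We also do not know whether convergence of the errors for functions with values in the Euclidean plane forces their convergence in every Banach space.
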